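# CONFLICT RANK, EXTERNALITIES, AND THE COST OF INCENTIVES

Claude

*Autonomous unpublished manuscript*

When $n$ agents care about given subspaces of a space of programs, their conflicting interests can be measured by an integer $r<n$, the conflict rank. It is shown that $r$ governs the worst-case surplus lost by incentive compatible mechanisms that are voluntary and unsubsidized. Payoffs are quasi-linear, utilities are bounded by one on compact convex sets, and lotteries are allowed. With independent finite priors and private information that enters linearly, the worst-case loss of the best Bayesian mechanism lies between constant multiples of $r$ and $r\log^2(en/r)$. With arbitrary continuous utilities and no prior, a dominant-strategy mechanism loses $O(\sqrt{rn})$. The worst-case loss per head therefore vanishes in large economies if and only if $r/n\to0$. This happens if and only if all but $o(n)$ agents interact only by exchanging $o(n)$ commodities.

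*Key words:* Affective spaces; externalities; large economies; second best; budget balance.

## 0. Introduction

A group of $n$ agents must decide whether, and how, to depart from the status quo. The available programs are vectors in $\mathbb R^m$. As in Walker (1989), agent $i$ cares only about the projection of the program on his *affective space* $A_i$, and we call this projection his *share*. Each agent's utility function is known only to himself, nobody can be made to take part, and no money comes from outside. Some of the available surplus will then generally be lost. Can we tell how much from the spaces $A_1,\dots,A_n$?

Two examples show what is at issue. The first is a market for a private good. Inefficiency is unavoidable with two traders (Myerson and Satterthwaite, 1983), but it becomes negligible with many (Gresik and Satterthwaite, 1989). The second is a public project, where with many agents almost the entire surplus may be lost (Rob, 1989; Mailath and Postlewaite, 1990).

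Both examples are indecomposable in Walker's sense, so the impossibility theorem of Hurwicz and Walker (1990) does not distinguish between them. Walker (1989, Section 5) ended his paper by suggesting that affective spaces might nevertheless explain why the externality in pure exchange fades with numbers, while others persist or become more severe. The present paper supplies such an explanation.

Take a typical program and try to rescale each agent's share by a factor of his own. The factors must satisfy some linear equations if the rescaled shares are still to fit together into a program. The number $r$ of independent equations is the *conflict rank*. In an exchange economy with $k<n$ commodities there is one equation for each market, so $r=k$. For a public project all the factors must be equal, so $r=n-1$.

Suppose that payoffs are quasi-linear, that shares range over compact convex sets, and that utilities are continuous and bounded by one. We obtain four results, all with absolute constants.

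1. Apart from at most $2r$ agents, every structure is an exchange economy with $r$ commodities (Theorem 2.1).
2. Every structure has an environment and a prior in which every voluntary, unsubsidized Bayesian mechanism loses at least $r/768$. When $r/n$ is near one, almost all the surplus can be lost (Theorems 3.1 and 3.2).
3. For every structure, and every independent finite prior in which private information enters linearly, some voluntary, balanced Bayesian mechanism loses $O(r\log^2(en/r))$. Linearity is not needed in an exchange economy with a common symmetric set of net trades (Theorem 4.1).
4. Without a prior and without linearity, some voluntary, balanced dominant-strategy mechanism loses at most $182\sqrt{rn}$ at every profile (Theorem 5.1).

The priors in the second result are linear. The second and third results thus determine the worst-case cost of linear private information, for every structure, up to a squared logarithm.

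The closest earlier positive results concern markets. Gresik and Satterthwaite (1989) and Tatur (2005) obtain faster rates than ours for one good and fixed regular distributions. McAfee (1992) gives an asymptotically efficient dominant-strategy mechanism for one good, and Segal-Halevi, Hassidim and Aumann (2018) give one for several goods that are gross substitutes. For arbitrary independent multidimensional priors, Bergemann et al. (2026) prove that half of the first best is attainable in additive two-sided markets with downward-closed constraints. Our bounds are additive rather than multiplicative. They permit complementarities and externalities, they are uniform over priors, and they allow the number of commodities to grow almost as fast as the population. The sources of the techniques are identified where they are used.

Section 1 defines the conflict rank, and Section 2 interprets it in terms of commodities. Section 3 contains the lower bounds, and Sections 4 and 5 the upper bounds. Section 6 returns to Walker's question. Some convex analysis is collected in two appendices.

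## 1. The conflict rank of a decision problem

Let $N=\{1,\dots,n\}$, with $n\ge2$. A *structure* is a list $(A_i)_{i\in N}$ of non-zero subspaces of $\mathbb R^m$. Agent $i$'s *share* $x_i$ of a program $x\in\mathbb R^m$ is its orthogonal projection on $A_i$. The program $0$ is the status quo.

**Definition 1.1.** For a program $x$, let $K(x)$ be the subspace of all $c\in\mathbb R^n$ for which $c_1x_1,\dots,c_nx_n$ are the shares of some program. The *conflict rank* of the structure is
$$r=n-\min_x\dim K(x).$$

Since $K(x)$ contains $\mathbf 1=(1,\dots,1)$, we have $0\le r\le n-1$.

**Examples.** If the sum of the $A_i$ is direct, then $r=0$. If the programs are the lists of net trades in $k$ commodities that sum to zero, and each agent cares about his own trade, then $r=\min(k,n-1)$. If the agents form separate pairs, each with its own joint project, then $r=n/2$. If $m=n$ and agent $i$ cares about the $i$th activity and the total of all activities, as in a pollution problem, then $r=n-1$.

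An *environment* specifies a compact convex set $X_i\subseteq A_i$, containing $0$, for each $i$. A program is *feasible* if $x_i\in X_i$ for every $i$. A *utility function* is a continuous function $u_i:X_i\to[-1,1]$ with $u_i(0)=0$. It need not be concave. An agent's *payoff* is his expected utility less his payment. The largest total utility of a feasible program is denoted $W(u)$.

A *mechanism* assigns to each reported profile a lottery over feasible programs and a payment by each agent. Its *revenue* is the sum of the payments, and it is *balanced* if the revenue is zero at every profile. Its *loss* at $u$ is $W(u)$ less the expected total utility under truthful reporting.

A *prior* draws the functions $u_i$ independently, from distributions with finite supports $\Theta_i$. It is *linear* if any two members of the same $\Theta_i$ differ by a linear function of the share. Changes in the linear term of a utility function are precisely the changes that Walker studies.

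**Definition 1.2.** Given a prior, a *voluntary Bayesian mechanism* is one in which truthful reporting is a Bayesian equilibrium and gives every type a non-negative expected payoff. A *voluntary dominant-strategy mechanism* is one, defined for all profiles, in which truthful reporting is optimal and gives a non-negative payoff whatever the others report.

## 2. Changing to commodities

**Definition 2.1.** A structure is an *exchange economy with $k$ commodities and $s$ exceptions* if there are a vector space $V$, linear maps $B_i:A_i\to V$, and a $k$-dimensional subspace $V_0\subseteq V$, such that

1. vectors $x_i\in A_i$ are the shares of a program if and only if $\sum_iB_ix_i=0$;
2. $B_i(A_i)\subseteq V_0$ for all but at most $s$ agents.

An agent who is not an exception matters to the others only through his net trade $B_ix_i$ in $k$ commodities.

**Theorem 2.1.** *A structure of conflict rank $r$ is an exchange economy with $r$ commodities and $2r$ exceptions. Conversely, an exchange economy with $k$ commodities and $s$ exceptions has $r\le k+s$.*

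The proof combines an observation of Flanders (1962) on matrices of maximal rank with a stabilizer argument familiar from coding theory (see Mirandola and Zémor, 2015).

**Proof.** Under condition 1, $K(x)$ is the kernel of the map $M_x:c\mapsto\sum_ic_iB_ix_i$. Hence $r=\max_x\operatorname{rank}M_x$, which gives the converse.

For the first assertion, let $V$ be the quotient of $A_1\times\dots\times A_n$ by the subspace of lists of shares of programs, and let $B_i$ be the natural maps. Condition 1 holds. Choose $x$ with $\operatorname{rank}M_x=r$, and let $V_0$ and $K$ be the range and kernel of $M_x$. Then
$$M_{x'}c\in V_0\quad\text{for all }c\in K\text{ and all programs }x'.\tag{2.1}$$
To see this, choose $c^1,\dots,c^r$ whose images under $M_x$ form a basis of $V_0$. If $M_{x'}c\notin V_0$, the images of $c^1,\dots,c^r,c/\varepsilon$ under $M_{x+\varepsilon x'}$ are independent for small $\varepsilon\neq0$. This contradicts maximality.

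The linear functionals on $V$ correspond to the lists $p=(p_i)$ with $p_i\in A_i$ and $\sum p_i=0$. Those that vanish on $V_0$ form the space
$$\Lambda=\Big\{p:\ \sum_ip_i=0,\ \ p_i\cdot x_i=0\text{ for every }i\Big\}.$$
If $p\in\Lambda$ and $c\in K$, then (2.1) gives $\sum c_ip_i=0$, so $(c_ip_i)\in\Lambda$. By iteration, $(g(c_i)p_i)\in\Lambda$ for every polynomial $g$.

Call $i$ and $j$ equivalent if $c_i=c_j$ for every $c\in K$. There are at least $\dim K=n-r$ classes, so at most $2r$ agents belong to classes with more than one member. Choose $c\in K$ taking different values on different classes. If $i$ is alone in his class, choose $g$ with $g(c_i)=1$ and $g(c_j)=0$ for $j\ne i$. It follows that $p_i=0$ for every $p\in\Lambda$, which means that $B_i(A_i)\subseteq V_0$. □

If $r=0$, each agent can be allowed to choose his own share, and nothing is lost. We assume from now on that $r\ge1$. Fix the representation in Theorem 2.1, identify $V_0$ with $\mathbb R^r$, and let $R$ be the set of agents who are not exceptions.

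It will be useful to be able to leave an agent out. Let $Y_i=X_i\cup\{*\}$, where $*$ is an isolated point whose share is $0$. An *outcome* is a list $y\in\prod Y_i$ whose shares are those of a program. Agent $i$ is *enrolled* if $y_i\ne*$. A *valuation* is a continuous function $Y_i\to[-1,1]$ that vanishes at $*$, and every utility function extends to a valuation. The *floor* $\underline u_i$ is the valuation equal to $-1$ on $X_i$. Thus $0\le u_i-\underline u_i\le2$ for every valuation $u_i$.

For continuous functions $a_i$ on $Y_i$, let $W(a)$ and $W_R(a)$ be the maxima over outcomes of $\sum_Na_i(y_i)$ and $\sum_Ra_i(y_i)$. Let $Z=V_0\cap\sum_{i\notin R}B_i(X_i)$, a compact convex set containing $0$. For a price vector $q\in\mathbb R^r$, an agent $i\in R$, and a bounded function $a_i$, put
$$a_i^*(q)=\sup_{y\in Y_i}\,[a_i(y)-q\cdot B_iy],\qquad f_0(q)=\max_{z\in Z}\,(-q\cdot z).$$
These functions are convex. Both $f_0$ and the conjugate $u_i^*$ of any valuation are non-negative.

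**Lemma 2.1.** *We have $W_R(a)\le\inf(f_0+\sum_Ra_i^*)$. If each $a_i$ is the sum of an affine function of the share and a function with values in an interval of length $b$, the two sides differ by at most $b(r+1)$.*

This is a duality estimate of the kind given by Aubin and Ekeland (1976). A proof is in Appendix A.

## 3. Conflict rank and unavoidable losses

Both theorems in this section rest on the accounting of information rents introduced by Myerson and Satterthwaite (1983).

**Theorem 3.1.** *Every structure has an environment and a linear prior in which every voluntary Bayesian mechanism with non-negative expected revenue has expected loss at least $r/768$.*

**Proof.** Choose a program for which the vectors $b_i=B_ix_i$ have rank $r$, and let $I$ index a basis among them. Because $\sum b_i=0$, each member of this basis occurs with a non-zero coefficient in the expansion of some $b_j$ with $j\notin I$. Add one such $j$ for each member of $I$, and call the resulting set $T$. Its size $k$ satisfies $r<k\le2r$.

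The linear relations among $(b_i)_{i\in T}$ form a space of dimension $k-r\le k/2$. No coordinate vanishes identically on this space, so some relation $c$ has all its coordinates non-zero. For $i\in T$ let $X_i=\{s_ic_ix_i:0\le s_i\le1\}$, and for $i\notin T$ let $X_i=\{0\}$. The feasible vectors $s$ form a set $L\cap[0,1]^T$, where $L$ is a subspace that contains $\mathbf 1$ and has dimension at most $k/2$.

Give $i\in T$ the utility $\theta_is_i-s_i^2/2$, with $\theta_i$ uniform on $\{0,\frac14,\frac12,\frac34,1\}$. Total utility is $w(s)=\theta\cdot s-|s|^2/2$.

Fix a mechanism as in the statement. Let $U_i(\theta_i)$ and $\bar s_i(\theta_i)$ be the conditional expectations of $i$'s payoff and of $s_i$. We have $U_i(0)\ge0$ and $U_i(\theta_i+\frac14)\ge U_i(\theta_i)+\frac14\bar s_i(\theta_i)$. Summation gives $\mathbb EU_i\ge\mathbb E(1-\theta_i)s_i$. Since expected revenue is non-negative,
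$$\mathbb E[w(s)-(\mathbf 1-\theta)\cdot s]\ge0.\tag{3.1}$$

Let $s^\circ$ be the efficient vector, and put $\xi=\theta-\frac12\mathbf 1$ and $z=s^\circ-\frac12\mathbf 1$. Then $z$ is the point nearest to $\xi$ in a convex subset of $L$ that is symmetric about $0$. Hence $\mathbb Ez=0$ and $|z|\le|\Pi\xi|$, where $\Pi$ is the projection on $L$. Each $\xi_i$ has variance $1/8$, so $\mathbb E|\Pi\xi|^2\le k/16$. Therefore
$$\mathbb E[w(s^\circ)-(\mathbf 1-\theta)\cdot s^\circ]=\mathbb E\big[2\,\Pi\xi\cdot z-\tfrac12|z|^2\big]-\frac k8\le\frac32\,\mathbb E|\Pi\xi|^2-\frac k8\le-\frac k{32}.\tag{3.2}$$

Let $\Gamma$ be the expected loss. Strong concavity of $w$ gives $\mathbb E|s-s^\circ|^2\le2\Gamma$. Subtracting (3.2) from (3.1), and using $\mathbb E|\mathbf 1-\theta|^2=3k/8$, we obtain
$$\frac k{32}\le\mathbb E(\mathbf 1-\theta)\cdot(s^\circ-s)\le\sqrt{3k\Gamma/4}.$$
Thus $\Gamma\ge k/768$. □

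**Remark 3.1.** The degeneracy of the sets $X_i$ is inessential. Replace each by its $\delta$-neighborhood in $A_i$, extend $s_i$ linearly, and subtract $\delta$ times the squared norm of the share from each utility. The utilities are now strictly concave quadratics. Inequality (3.1) survives in weak limits as $\delta\to0$, so the loss is at least $r/800$ for small $\delta$.

**Theorem 3.2.** *Every structure has an environment and a linear prior with $\mathbb EW\ge n/2$ in which every voluntary Bayesian mechanism with non-negative expected revenue yields expected total utility at most $12(n-r)$.*

**Proof.** A generic program $x$ has $\dim K(x)=n-r$ and no zero share. Let $X_i=\{s_ix_i:0\le s_i\le1\}$. Give $i$ the utility $\theta_is_i$, where $\theta_i=1$ with probability $3/4$ and $\theta_i=-1$ otherwise. The program $x$ shows that $\mathbb EW\ge n/2$.

In the preceding notation, $U_i(1)\ge2\bar s_i(-1)$ and $U_i(-1)\ge0$. Non-negative expected revenue therefore implies $\mathbb E\,\psi\cdot s\ge0$, where $\psi_i=1$ if $\theta_i=1$ and $\psi_i=-7$ otherwise. Each $\psi_i$ has mean $-1$ and variance $12$. Put $a=\mathbb E\sum s_i$. Since $s\in K(x)$ and $\mathbb E|s|^2\le a$, projection on $K(x)$ gives
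$$a\le\mathbb E(\psi+\mathbf 1)\cdot s\le\sqrt{12(n-r)a}.$$
Expected total utility is at most $a$, and $a\le12(n-r)$. □

## 4. Conflict rank and Bayesian mechanisms

We now show that Theorem 3.1 is nearly exact. Write $\ell=\log(en/r)$.

**Theorem 4.1.** *There is an absolute constant $C$ such that a balanced voluntary Bayesian mechanism with expected loss at most $Cr\ell^2$ exists in each of the following cases:*

(a) *the structure and environment are arbitrary, and the prior is linear;*

(b) *the programs are the lists of net trades in $\mathbb R^k$ that sum to zero, each agent cares about his own trade, all agents have the same set $X=-X$ of possible trades, and the prior is arbitrary.*

The main work is contained in the following lemma, which allows a small deficit. We postpone its proof and first derive the theorem.

**Lemma 4.1.** *In cases (a) and (b), even if the types are valuations rather than utility functions, there is a voluntary Bayesian mechanism choosing lotteries over outcomes whose expected loss and expected deficit are each at most $3220\,r\ell$.*

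**Proof of Theorem 4.1.** Let $\overline W(\varphi)$ be the expected first best when a fee $\varphi$ is deducted from the utility of each enrolled agent. Put $\Delta=6440\,r\ell$.

For $0\le\varphi\le1$, one half of the net utility is a valuation. Lemma 4.1 therefore supplies a mechanism for the net utilities whose expected loss and deficit are at most $\Delta$. Collecting the fees turns it into a voluntary Bayesian mechanism for the original utilities. If it enrolls $a$ agents on average, its expected revenue is at least $\varphi a-\Delta$. Evaluating its outcomes at the fee $2\varphi$ gives
$$\overline W(2\varphi)\ge\overline W(\varphi)-\Delta-\varphi a.$$
Its expected revenue is thus non-negative whenever $\overline W(\varphi)-\overline W(2\varphi)\ge2\Delta$.

Use the first fee $\varphi=2^jr/n\le1$, $j=0,1,\dots$, for which this inequality holds. If there is none, keep the status quo. Since $\overline W(r/n)\ge\overline W(0)-r$, and $\overline W(\varphi)=0$ for $\varphi\ge1$, the expected loss in either event is at most
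$$r+2\Delta\big(1+\log_2(n/r)\big)+\Delta.$$

Exact balance is obtained in the usual way (compare Cramton, Gibbons and Klemperer, 1987). Let $m_i(u_i)$ be $i$'s expected payment given his type, and let $\bar m=\sum\mathbb Em_i\ge0$. With indices modulo $n$, charge him instead
$$m_i(u_i)-m_{i+1}(u_{i+1})+\mathbb Em_{i+1}-\bar m/n.$$
These payments sum to zero, and each type's expected payment falls by the constant $\bar m/n$. □

To prove Lemma 4.1 we attach multipliers to the incentive constraints, as in Cai, Devanur and Weinberg (2021). Like Bergemann et al. (2026), we then bound the resulting virtual surplus from below for every choice of multipliers. Our bound comes from smoothing the prices and replacing the agents one at a time, in the manner of Lindeberg's proof of the central limit theorem.

Write $\pi\cdot a$ for the expectation of a function $a$ under a lottery $\pi$. A *scheme* for agent $i$ assigns to each $u\in\Theta_i$ a lottery $\pi(u)$ on $Y_i$ and a payoff $U(u)\in[0,2]$. It is *truthful* if
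$$U(u)-U(u')-\pi(u')\cdot(u-u')\ge0\quad\text{for all }u,u'\in\Theta_i.\tag{4.1}$$
Let $\frac12\le t\le1$. A family $(v^u)_{u\in\Theta_i}$ of continuous functions on $Y_i$ is *$t$-virtual* if every truthful scheme satisfies
$$\mathbb E\,[\pi(u)\cdot v^u]\ge\mathbb E\,[\pi(u)\cdot u-(1-t)U(u)].\tag{4.2}$$
No bound is imposed on the size of the functions $v^u$.

For a finite, coercive, convex function $G$ on $\mathbb R^r$, define its *smoothed minimum* by
$$\Psi(G)=-10\log\int e^{-G(q)/10}\,dq.$$
Let $\mu_G$ be the probability measure with density proportional to $e^{-G/10}$. For a convex function $f$, let
$$J_G(f)=\int f\,d\mu_G-f\Big(\int q\,d\mu_G\Big)\ge0$$
be the gap in Jensen's inequality. Finally, for a valuation $u$ of an agent in $R$, put
$$F^u=t\,u^*+(1-t)\,\underline u^*.$$

The next lemma says that the cost of replacing one agent is controlled by his Jensen gap. Its usefulness comes from the fact that the gaps of all the agents add up to at most $10r$.

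**Lemma 4.2.** *If $(v^u)$ is $t$-virtual for an agent in $R$, then for every finite, coercive, convex function $H$,*
$$\mathbb E\,\Psi\big(H+(v^u)^*\big)\ge\mathbb E\Big[\Psi(H+F^u)-\min\{6,\,160\,J_{H+F^u}(F^u)\}\Big].$$

**Proof of Lemma 4.1.** *Step 1: multipliers.* Consider pairs consisting of a map from type profiles to lotteries over outcomes and a list of functions $U_i:\Theta_i\to[0,2]$. They form a convex set, compact in the weak topology. Each pair induces a scheme $(\pi_i,U_i)$ for each agent, where $\pi_i(u)$ is the distribution of $y_i$ given his type. If all these schemes are truthful, the payments $\pi_i(u)\cdot u-U_i(u)$ define a voluntary Bayesian mechanism.

Let $w$ be expected total utility, and let $b=w-\sum\mathbb EU_i$ be expected revenue. Since $w\le\mathbb EW(u)$, it suffices to show that
$$\max\,[w+\min(0,b)]\ge\mathbb EW(u)-3220\,r\ell,\tag{4.3}$$
where the maximum is subject to (4.1).

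Let $\mathcal L$ be $w+\alpha b$ plus the left sides of the constraints (4.1), weighted by multipliers $\lambda\ge0$. By the minimax theorem, the left side of (4.3) is the infimum, over $\alpha\in[0,1]$ and $\lambda$, of the maximum of $\mathcal L$ over all pairs.

Fix $\alpha$ and $\lambda$, and put $t=1/(1+\alpha)$. Then $t\mathcal L=\sum_i\mathcal L_i(\pi_i,U_i)$, where $\mathcal L_i$ is the right side of (4.2) plus a non-negative combination of the left sides of (4.1). Collecting the terms in $\pi_i$ gives
$$\max_{U_i}\mathcal L_i=\mathbb E\,[\pi_i(u)\cdot v_i^u],$$
where $v_i^u$ is the sum of $u$, a linear combination of differences of members of $\Theta_i$, and a constant. This family is $t$-virtual by construction. Writing $v_i=v_i^{u_i}$, we have $t\max\mathcal L=\mathbb EW(v)$. Thus (4.3) will follow from
$$\mathbb EW(v)\ge t\,\mathbb EW(u)-1610\,r\ell.\tag{4.4}$$

*Step 2: prices.* We claim that
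$$\mathbb EW(v)\ge\mathbb E\inf\Big(f_0+\sum_Rv_i^*\Big)-6r,\qquad\inf\Big(f_0+\sum_Ru_i^*\Big)\ge W(u)-12r.\tag{4.5}$$
The scheme that always assigns a fixed $y\in Y_i$, with $U(u)=u(y)-\underline u_i(y)$, is truthful. So (4.2) gives $\mathbb Ev_i(y)\ge-1$. If the outcome depends only on the types in $R$, each agent outside $R$ therefore contributes at least $-1$ in expectation.

In case (a), $v_i-u_i$ is affine in the share. Both inequalities in (4.5) then follow from Lemma 2.1, with $b=2$, since at most $2r$ agents lie outside $R$.

In case (b), if $n\le2k+2$ then $n\le4r$, and the status quo proves the lemma. Otherwise $r=k$. In this case we redefine $R$ to be any set of $n-2r-2$ agents, let $B_iy$ be the net trade, and take $f_0=0$.

By the Shapley–Folkman argument in Appendix A, the value $\inf\sum_Rv_i^*$ is attained by assigning lotteries to at most $r+1$ members of $R$ and single points to the others, with expected trades summing to zero. Replace each lottery by a point of its support at which $v_i$ is largest. The resulting imbalance lies in $(2r+2)X$, and it can be divided equally among the agents outside $R$. This proves the first inequality.

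For the second, note that every $u_i^*$ is within $1$ of the support function of $X$. Hence
$$\sum_Nu_i^*\le\frac n{|R|}\sum_Ru_i^*+2(2r+2).$$
Since $W(u)\le\inf\sum_Nu_i^*$ and $\inf\sum_Ru_i^*\le|R|$, we get $W(u)\le\inf\sum_Ru_i^*+3(2r+2)$. This completes the proof of (4.5).

*Step 3: replacement.* Fix $\delta>0$. For $T\subseteq R$, let
$$G_T(q)=\delta|q|+f_0(q)+\sum_{i\in T}F^{u_i}(q)+\sum_{i\in R\setminus T}v_i^*(q).$$
Every summand is convex, so Lemma A.1 gives
$$\sum_{i\in T}J_{G_T}(F^{u_i})\le J_{G_T}(G_T)\le10r.$$
Apply Lemma 4.2 to each $i\in T$, conditionally on the other agents' types. It follows that some $i\in T$ satisfies
$$\mathbb E\Psi(G_{T\setminus\{i\}})\ge\mathbb E\Psi(G_T)-\min\{6,\,1600r/|T|\}.$$
Removing such agents one after another yields
$$\mathbb E\Psi(G_\emptyset)\ge\mathbb E\Psi(G_R)-6r-1600\,r\log(n/r).\tag{4.6}$$

*Step 4: removing the smoothing.* Let
$$\sigma(q)=\delta|q|+f_0(q)+\sum_{i\in R}\max_{y\in Y_i}(-q\cdot B_iy).$$
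Because $G_\emptyset(q+q')\le G_\emptyset(q)+\sigma(q')$, we have
$$\Psi(G_\emptyset)\le\inf G_\emptyset+\Psi(\sigma).\tag{4.7}$$
Also $G_R\ge\sigma-n$ and $\inf G_R\le G_R(0)\le n$. Taking a convex combination of the two lower bounds $\sigma-n$ and $\inf G_R$ gives
$$G_R\ge\inf G_R-2r+(r/n)\sigma.$$
Since $\sigma$ is positively homogeneous,
$$\Psi(G_R)\ge\inf G_R-2r+\Psi(\sigma)-10\,r\log(n/r).\tag{4.8}$$
Finally, $G_R\ge t(f_0+\sum_Ru_i^*)$. Combine (4.6)–(4.8), cancel $\Psi(\sigma)$, and let $\delta\to0$. Together with (4.5), this gives (4.4). □

It remains to prove Lemma 4.2. We construct a menu that leads the agent to a nearly efficient choice and charges him a premium for the dispersion of prices. The premium reduces his information rent by just enough.

**Proof of Lemma 4.2.** We omit the agent's index. Put $g=\underline u^*$, and for a valuation $u$ put $f=u^*$ and $h=f-g$. Then $0\le h\le2$ and $F^u=g+th$.

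Let $\langle\cdot\rangle$ denote expectation under $\mu_{H+g}$, and let $J=J_{H+g}$. Define
$$S(\phi)=-10\log\langle e^{-\phi/10}\rangle,\qquad D(\phi)=\big\langle\,|\phi-\langle\phi\rangle|\,\big\rangle.$$
Thus $\Psi(H+g+\phi)=\Psi(H+g)+S(\phi)$. Let $\langle\cdot\rangle_\phi$ denote expectation after reweighting by $e^{-\phi/10}$ and normalizing. Jensen's inequality gives
$$S(\phi')\le S(\phi)+\langle\phi'-\phi\rangle_\phi.\tag{4.9}$$
If $\phi$ takes values in an interval of length $3$, the normalized weights lie between $\frac12$ and $2$.

For $y\in Y$ define
$$c_y(q)=q\cdot By+g(q),\qquad d_y=h-u(y)+c_y,\qquad\rho(y)=\langle d_y\rangle.$$
The function $c_y$ is at least $-1$ and does not depend on $u$. The function $d_y(q)=f(q)-u(y)+q\cdot By$ is the regret from choosing $y$ at prices $q$. Hence $d_y\ge0$, and $\min_y\rho(y)=J(f)$.

*The contracts.* Let $s_y$ be the function that equals $2$ at $y$ and equals $\underline u$ elsewhere. Then $s_y^*=g+k_y$, where $k_y=(2-c_y)^+$ takes values in $[0,3]$. Define a lottery $\pi_y$ as follows. Draw $q$ from $\mu_{H+s_y^*}$. If $c_y(q)\le2$, assign $y$. Otherwise assign a measurably chosen maximizer of $\underline u(z)-q\cdot Bz$.

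In either event the assigned point maximizes $s_y(z)-q\cdot Bz$. By Lemma A.2, every bounded continuous $v$ therefore satisfies
$$S(v^*-g)\ge S(k_y)+\pi_y\cdot(v-s_y).\tag{4.10}$$

Let $\omega_y$ be the probability that $c_y(q)>2$ in this draw. On that event $d_y>1$, whatever the valuation $u$. Hence $\omega_y\le2\rho(y)$. Offer $\pi_y$ at the price
$$P(y)=\langle c_y\rangle+\tfrac14D(c_y)+2\omega_y.$$
Neither $\pi_y$ nor $P(y)$ depends on $u$. We have
$$|\pi_y\cdot u-u(y)|\le2\omega_y,\qquad u(y)-\langle c_y\rangle=\langle h\rangle-\rho(y),$$
$$|D(c_y)-D(h)|\le D(d_y)\le2\rho(y).$$
Consequently, with $a(u)=\langle h\rangle-\frac14D(h)$,
$$a(u)-10\rho(y)\le\pi_y\cdot u-P(y)\le a(u)-\tfrac12\rho(y).\tag{4.11}$$

*The menu.* For each $u\in\Theta\cup\{\underline u\}$, put on the menu one contract whose index $y$ minimizes that valuation's $\rho$. Let $M(u)$ be the best payoff that $u$ can obtain from this finite menu, and let $y(u)$ attain it. By (4.11),
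$$\rho(y(u))\le20J(f),\qquad M(u)\le a(u),\qquad M(\underline u)\ge-10J(g).$$
The lotteries $\pi_{y(u)}$ and the payoffs $U(u)=M(u)-M(\underline u)\in[0,2]$ form a truthful scheme, and
$$U(u)\le a(u)+10J(g).\tag{4.12}$$

*The comparison.* Write $y=y(u)$, and put $\phi=k_y+u(y)-2$. Since $u-s_y\ge u(y)-2$ everywhere, (4.10) and (4.2) give
$$\mathbb E\,S\big((v^u)^*-g\big)\ge\mathbb E\,[S(\phi)-(1-t)U(u)].\tag{4.13}$$
We have $\phi\ge u(y)-c_y=h-d_y$. By (4.9), therefore,
$$S(\phi)\ge S(h)-\langle d_y\rangle_\phi\ge S(h)-2\rho(y)\ge S(h)-40J(f).\tag{4.14}$$
The normalized weights defining $\langle\cdot\rangle_h$ differ from $1$ by at most $e^{1/5}-1<\frac14$. Hence $\langle h\rangle_h\ge a(u)$, and another application of (4.9) gives
$$S(th)\le S(h)-(1-t)\,a(u).\tag{4.15}$$
Combining (4.12), (4.14) and (4.15), and using $t\ge\frac12$, we find that
$$S(th)-[S(\phi)-(1-t)U(u)]\le40J(f)+10(1-t)J(g)\le80J(F^u).$$
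The left side is also at most $6$, because $th\le2$, $\phi\ge-3$ and $(1-t)U\le1$.

The Jensen gap of a convex function is the least expected difference between it and an affine minorant. Since $\mu_{H+g}\le2\mu_{H+F^u}$, it follows that $J(F^u)\le2J_{H+F^u}(F^u)$. Substitution in (4.13) completes the proof. □

## 5. Conflict rank and dominant strategies

A weaker bound can be achieved with no prior at all.

**Theorem 5.1.** *Every environment has a balanced voluntary dominant-strategy mechanism whose loss is at most $182\sqrt{rn}$ at every profile of utility functions.*

We use a Groves (1973) mechanism with random entry fees. Payoffs are measured from the least favorable type, as in Krishna and Perry (1998).

For $0<\varepsilon\le1$, *fees of level $\varepsilon$* are drawn in two stages. First draw $t$ so that $1/t$ is uniform on $[1,1+\varepsilon]$. Then, independently for each agent, let

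- $\zeta_i=2$ with probability $1-t$;
- $\zeta_i$ be uniform on $[0,2]$ with probability $t\varepsilon$;
- $\zeta_i=0$ otherwise.

Agent $i$'s fee is $\varepsilon+\zeta_i$. Its expectation is at most $4\varepsilon$.

For a profile $u$ of valuations, let $M(u,\zeta)$ be the maximum, over outcomes, of total utility less the fees of the enrolled agents. Let $I$ be the set enrolled in a maximizing outcome, with ties broken by a fixed rule. Put $\Phi_\varepsilon(u)=\mathbb EM(u,\zeta)$. Let $u^i$ be the profile $u$ with $u_i$ replaced by $\underline u_i$.

**Lemma 5.1.** *If $w_\varepsilon$ is the expected total utility of the maximizing outcome, then*
$$w_\varepsilon-\sum_i\big[\Phi_\varepsilon(u)-\Phi_\varepsilon(u^i)\big]\ge\varepsilon\,\mathbb E|I|-128r/\varepsilon.$$

**Proof of Theorem 5.1.** Put $\kappa=1800r$, and let
$$\Phi(u)=\max\Big\{0,\ \sup_{\varepsilon\in\{1,1/2,1/4,\dots\}}\big[\Phi_\varepsilon(u)-\kappa/\varepsilon\big]\Big\}.$$
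If $\Phi(u)=0$, enroll nobody. Otherwise choose a maximizing level, which exists because $\Phi_\varepsilon\le n$. Then draw the fees and carry out the maximizing outcome. Charge agent $i$ his reported expected utility less $\Phi(u)-\Phi(u^i)$.

This rule maximizes expected total reported utility, less a cost, over a set of plans. Neither the set of plans nor the cost of a plan depends on the reports. An agent's payoff is the value of the chosen plan, computed with his true utility, less $\Phi(u^i)$. Truthful reporting is therefore dominant, and it yields $\Phi(u)-\Phi(u^i)\ge0$.

If nobody is enrolled because $\Phi(u)=0$, all payments are zero. Suppose instead that level $\varepsilon$ is chosen. Since $\Phi_1=0$, we have $\varepsilon\le\frac12$. Evaluating the same random outcome at independent fees of level $2\varepsilon$ gives
$$\Phi_{2\varepsilon}(u)\ge\Phi_\varepsilon(u)-7\varepsilon\,\mathbb E|I|.$$
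Because $\varepsilon$ was at least as good as $2\varepsilon$, it follows that $\varepsilon\,\mathbb E|I|\ge\kappa/(14\varepsilon)\ge128r/\varepsilon$. Moreover $\Phi(u)-\Phi(u^i)\le\Phi_\varepsilon(u)-\Phi_\varepsilon(u^i)$. By Lemma 5.1, the revenue is non-negative.

Expected total utility is at least $\Phi(u)$, and $\Phi(u)\ge W(u)-4\varepsilon n-\kappa/\varepsilon$ for every level. If $\kappa\le4n$, some level is within a factor $\sqrt2$ of $\sqrt{\kappa/4n}$. The loss is then at most $3\sqrt{2\kappa n}=180\sqrt{rn}$. If $\kappa>4n$, the same bound follows from $W\le n$.

To balance the budget we set one agent aside, as in Green and Laffont (1979). Run the mechanism with agent $n$'s report replaced by $\underline u_n$, and return all the revenue to him. His report has no effect, and his payoff is non-negative because $u_n\ge\underline u_n$. The loss increases by at most $2$. □

**Proof of Lemma 5.1.** Let $\zeta^i$ be $\zeta$ with its $i$th entry raised to $2$. We first show that
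$$M(u,\zeta)-M(u^i,\zeta)\le M(u,\zeta)-M(u,\zeta^i)+\zeta_i\mathbf 1_{\{i\in I\}}.\tag{5.1}$$
If $i\notin I$, the left side is zero and the right side is non-negative. For $i\in I$, note that passing from $(u,\zeta^i)$ to $(u^i,\zeta)$ lowers $i$'s utility when enrolled by at most $2$, and lowers his fee by $2-\zeta_i$. Hence $M(u^i,\zeta)\ge M(u,\zeta^i)-\zeta_i$, which gives (5.1).

Let $m(t)=\mathbb E[M(u,\zeta)\mid t]$. Differentiating the product distribution of $\zeta$ gives
$$t\,m'(t)=\sum_i\mathbb E\big[M(u,\zeta)-M(u,\zeta^i)\mid t\big].$$
Total utility equals $M(u,\zeta)+\sum_I(\varepsilon+\zeta_i)$. By (5.1), the left side of the lemma is therefore at least $\varepsilon\,\mathbb E|I|+\mathbb E[m(t)-t\,m'(t)]$.

Now $m(t)-t\,m'(t)$ is the derivative of $\tau\,m(1/\tau)$ at $\tau=1/t$. With $t_0=1/(1+\varepsilon)$, our choice of the distribution of $t$ gives
$$\mathbb E[m(t)-t\,m'(t)]=\frac{(1+\varepsilon)\,m(t_0)-m(1)}{\varepsilon}.\tag{5.2}$$

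For $i\in R$ let $f_i(q)=\max_{x\in X_i}[u_i(x)-\varepsilon-q\cdot B_ix]$, and put
$$G=f_0+\sum_R(f_i-\zeta_i)^+,\qquad\overline G_t=\mathbb E[G\mid t].$$
Utilities net of fees lie in $[-4,1]$, and there are at most $2r$ exceptions. Lemma 2.1, with $b=5$, gives
$$\inf G-18r\le M(u,\zeta)\le\inf G+2r.$$
Thus $m(1)\le\inf\overline G_1+2r$. At $t=t_0$, Lemma B.1 applies with $\gamma=2t_0\varepsilon$, and it gives $m(t_0)\ge\inf\overline G_{t_0}-63r$. All terms of $G$ are non-negative, so $\overline G_{t_0}\ge t_0\overline G_1$. The numerator in (5.2) is consequently at least $-126r-2r$. □

## 6. The pure exchange externality

We can now say exactly which externalities fade with numbers.

**Theorem 6.1.** *For a sequence of structures with $n\to\infty$, the following are equivalent.*

1. *The conflict rank is $o(n)$.*
2. *The structures are exchange economies with $o(n)$ commodities and $o(n)$ exceptions.*
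3. *For every choice of environments and priors, there are voluntary Bayesian mechanisms with non-negative expected revenue and expected loss $o(n)$.*
4. *For every choice of environments, there are balanced voluntary dominant-strategy mechanisms whose loss is $o(n)$, uniformly over profiles.*

*If instead $r/n\to1$, there are environments and priors with $\mathbb EW\ge n/2$ in which voluntary Bayesian mechanisms with non-negative expected revenue attain at most a vanishing fraction of $\mathbb EW$.*

**Proof.** Theorem 2.1 shows that 1 and 2 are equivalent. Theorem 5.1 shows that 1 implies 4, and plainly 4 implies 3. Theorem 3.1 shows that 3 implies 1. The last assertion follows from Theorem 3.2. □

In this precise sense, pure exchange is the only structure whose externality is certain to disappear in a large economy. Decomposability determines whether agents can affect one another at all, and the conflict rank determines how much that interdependence can cost them.

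The lower bounds concern the least favorable environment for a given structure. A particular environment may be much easier. Two quantitative questions also remain open: whether the logarithms in Theorem 4.1 are necessary, and where between $r$ and $\sqrt{rn}$ the dominant-strategy loss lies. Neither affects Theorem 6.1.

## Appendix A

We use two classical theorems. The Shapley–Folkman lemma says that a point in the convex hull of a finite sum of subsets of $\mathbb R^d$ is a sum of points of their convex hulls, all but at most $d$ of which lie in the sets themselves. Prékopa's (1973) theorem says that if $G(\lambda,q)$ is jointly convex, then $-\log\int e^{-G(\lambda,q)}dq$ is convex in $\lambda$.

**Proof of Lemma 2.1.** A list $(y_i)_{i\in R}$ extends to an outcome if and only if $\sum_RB_iy_i+z=0$ for some $z\in Z$. Let $Q\subseteq\mathbb R^{r+1}$ be the sum of $Z\times\{0\}$ and the compact sets $\{(B_iy,a_i(y)):y\in Y_i\}$, $i\in R$. Then $W_R(a)=\max\{s:(0,s)\in Q\}$. By the minimax theorem,
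$$\inf\Big(f_0+\sum_Ra_i^*\Big)=\inf_q\max_{(z,s)\in\operatorname{conv}Q}(s-q\cdot z)=\max\{s:(0,s)\in\operatorname{conv}Q\}.$$
This proves the inequality. By the Shapley–Folkman lemma, the last maximum is attained with lotteries for at most $r+1$ agents. Give each of them the expected share of his lottery, which belongs to $X_i$. Feasibility is preserved, and each of them loses at most $b$. □

**Lemma A.1.** *If $G$ is finite, coercive and convex on $\mathbb R^r$, then $J_G(G)\le10r$.*

**Proof.** We may assume that $\min G=G(0)=0$. For $0<s\le1$ we have $G(sq)\le sG(q)$, and therefore
$$\int e^{-sG/10}\le s^{-r}\int e^{-G/10}.$$
Equality holds at $s=1$. Comparing derivatives there gives $\int G\,d\mu_G\le10r$. Since $G\ge0$, the result follows. □

The next lemma is a form of the subgradient inequality in the theory of moment measures (compare Cordero-Erausquin and Klartag, 2015). Exponential weights on outcomes, rather than on prices, were used in mechanism design by Huang and Kannan (2012).

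**Lemma A.2.** *Let $H$ be finite, coercive and convex, and let $s$ and $v$ be bounded measurable functions on $Y_i$. Let $z(q)$ be a measurable maximizer of $s(z)-q\cdot B_iz$, and let $\pi$ be its distribution under $\mu_{H+s^*}$. Then*
$$\Psi(H+v^*)\ge\Psi(H+s^*)+\pi\cdot(v-s).$$

**Proof.** Put $a_\lambda=s+\lambda(v-s)$. The function $a_\lambda^*(q)$ is a supremum of affine functions of $(\lambda,q)$. By Prékopa's theorem, $\psi(\lambda)=\Psi(H+a_\lambda^*)$ is convex. Also
$$a_\lambda^*(q)\ge s^*(q)+\lambda\,(v-s)(z(q)),$$
so $\psi(\lambda)\ge\psi(0)+\lambda\,\pi\cdot(v-s)-O(\lambda^2)$. Convexity gives $\psi(1)-\psi(0)\ge[\psi(\lambda)-\psi(0)]/\lambda$ for $0<\lambda\le1$. Let $\lambda\to0$. □

## Appendix B

This appendix shows that the random fees of Section 5 create enough curvature to make the sampling error independent of $n$. The link between curvature and variance is standard in statistical learning (see van Erven et al., 2015). The comparison of volumes is in the spirit of Blum and Kalai (1999).

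**Lemma B.1.** *Let $f_0\ge0$ and $f_1,\dots,f_k$ be finite convex functions on $\mathbb R^r$. Let $\zeta_1,\dots,\zeta_k$ be independent, with values in $[0,2]$. Suppose that, for some $\gamma>0$, each $\zeta_i$ is non-zero with probability at most $\gamma$, and its distribution is at least $\gamma/4$ times Lebesgue measure on $[0,2]$. Then $G=f_0+\sum_i(f_i-\zeta_i)^+$ satisfies*
$$\mathbb E\inf G\ge\inf\mathbb EG-45r.$$

**Proof.** By adding $\delta|q|$ to $f_0$ and letting $\delta\to0$ at the end, we may assume that $f_0$ is coercive. Let $q_0$ minimize $\mathbb EG$. Put $D=G-G(q_0)$ and $\overline D=\mathbb ED$. Let $\Delta_i(q)$ be the distance between the projections of $f_i(q)$ and $f_i(q_0)$ on $[0,2]$.

For real numbers $a\le b$,
$$\tfrac12(a-\zeta)^++\tfrac12(b-\zeta)^+-\Big(\frac{a+b}2-\zeta\Big)^+=\tfrac12\big(\min\{\zeta-a,\,b-\zeta\}\big)^+.$$
When $\{a,b\}=\{f_i(q),f_i(q_0)\}$ and $\zeta=\zeta_i$, the expectation of the right side is at least $\gamma\Delta_i^2/32$. Using the convexity of the $f_i$ and the inequality $\overline D((q+q_0)/2)\ge0$, we obtain
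$$\overline D(q)\ge\frac\gamma{16}\sum_i\Delta_i(q)^2.\tag{B.1}$$

The contribution of index $i$ to $D(q)$ differs from its value at $\zeta_i=0$ by a random variable $\xi_i$ with $|\xi_i|\le\Delta_i\le2$ and $\mathbb E\xi_i^2\le\gamma\Delta_i^2$. Put $\beta=1/32$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, independence and (B.1) give
$$\mathbb Ee^{-\beta D(q)}\le\exp\Big(-\beta\overline D(q)+\beta^2\gamma\sum_i\Delta_i^2\Big)\le e^{-\beta\overline D(q)/2}.$$
The logarithm is concave, and the functional $\phi\mapsto\log\int e^{\phi}$ is convex. Hence
$$\mathbb E\log\int e^{-\beta D}\le\log\int e^{-\beta\overline D/2}\le\mathbb E\log\int e^{-\beta D/2}.\tag{B.2}$$

On the other hand, let $\hat q$ minimize $D$. The substitution $q=(\hat q+z)/2$ and the convexity of $D$ give
$$\int e^{-\beta D}\ge2^{-r}e^{-\beta D(\hat q)/2}\int e^{-\beta D/2}.$$
Taking logarithms and expectations, and using (B.2), we obtain $\mathbb ED(\hat q)\ge-64r\log2\ge-45r$. □

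## References

J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976).

D. Bergemann, Y. Cai, K. Wang, J. Wu and R. Xu, Second-best trade is half efficient in multidimensional markets, arXiv:2611.14489 (2026).

A. Blum and A. Kalai, Universal portfolios with and without transaction costs, Machine Learning 35 (1999).

Y. Cai, N. Devanur and S.M. Weinberg, A duality-based unified approach to Bayesian mechanism design, SIAM J. Comput. 50 (2021).

D. Cordero-Erausquin and B. Klartag, Moment measures, J. Funct. Anal. 268 (2015).

P. Cramton, R. Gibbons and P. Klemperer, Dissolving a partnership efficiently, Econometrica 55 (1987).

T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson, Fast rates in statistical and online learning, J. Mach. Learn. Res. 16 (2015).

H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962).

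J. Green and J.-J. Laffont, Incentives in Public Decision-Making (North-Holland, Amsterdam, 1979).

T. Gresik and M. Satterthwaite, The rate at which a simple market converges to efficiency as the number of traders increases, J. Econom. Theory 48 (1989).

T. Groves, Incentives in teams, Econometrica 41 (1973).

Z. Huang and S. Kannan, The exponential mechanism for social welfare: Private, truthful, and nearly optimal, Proc. FOCS (2012).

L. Hurwicz and M. Walker, On the generic nonoptimality of dominant-strategy allocation mechanisms: A general theorem that includes pure exchange economies, Econometrica 58 (1990).

V. Krishna and M. Perry, Efficient mechanism design, working paper (1998).

G. Mailath and A. Postlewaite, Asymmetric information bargaining problems with many agents, Rev. Econom. Stud. 57 (1990).

R.P. McAfee, A dominant strategy double auction, J. Econom. Theory 56 (1992).

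D. Mirandola and G. Zémor, Critical pairs for the product Singleton bound, IEEE Trans. Inform. Theory 61 (2015).

R. Myerson and M. Satterthwaite, Efficient mechanisms for bilateral trading, J. Econom. Theory 29 (1983).

A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973).

R. Rob, Pollution claim settlements under private information, J. Econom. Theory 47 (1989).

E. Segal-Halevi, A. Hassidim and Y. Aumann, Double auctions in markets for multiple kinds of goods, Proc. IJCAI (2018).

T. Tatur, On the trade off between deficit and inefficiency and the double auction with a fixed transaction fee, Econometrica 73 (2005).

M. Walker, Conflicting interests, decomposability, and comparative statics, Math. Social Sci. 18 (1989).
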